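# On common descriptors for shared information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magri defined the information shared by a collection of sources as a minimum over descriptors of the target, and asked when one descriptor attains this minimum for all collections. We consider a strictly positive distribution of four or more variables, none independent of the rest, and a sufficiently fine-grained target that determines them. We prove that such a descriptor exists if and only if all variables but one are independent, both unconditionally and given the remaining one. For three variables the only further candidates satisfy Kirkwood's superposition formula exactly. It follows that no measure of shared information that ignores irrelevant noise and obeys one half of the target chain rule is locally positive at a strictly positive three-variable Markov chain with dependent ends. We also settle the question for linear sources and, in the limit of randomized descriptors, for binary targets.

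## 1 Introduction

The aim of this work is to determine when the information shared by every collection of sources can be read from one description of the target variable.

We take as known the information diagrams of Hu and Yeung [2, 3] and the partial information decomposition of Williams and Beer [4]. Magri [1] connected the two through *descriptors*, which are chains of coarse-grainings of the target. Each descriptor gives a non-negative decomposition for any number of sources. Minimizing over descriptors gives a measure of shared information that depends on the distribution alone, but different collections of sources may have different minimizers.

We call a descriptor *common* if it is a minimizer for all collections. When one exists, the decomposition is both non-negative and free of the choice of descriptor. Magri observed that this is always so for two variables, and left open the conditions under which it is so for more.

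A common descriptor cannot always exist. Rauh et al. [5] proved that a non-negative decomposition is incompatible with the identity property for three sources, and Matthias et al. [6] obtained a related result for the target chain rule. See [7] for a review. Both proofs rest on the XOR distribution, whose information diagram has a negative atom. They leave open the possibility that a common descriptor exists for a large class of synergy-free distributions. Markov chains are the natural candidates, because their information diagrams are non-negative [8].

We address three cases.

*Case one* contains our main result. The variables have a strictly positive joint distribution and are functions of a sufficiently fine-grained target. We show that a common descriptor forces one of two exact factorizations, which we call stars and triangles, and that every star has one. This is a complete characterization for binary variables, and for four or more variables none of which is independent of the rest.

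*Case two* concerns linear functions of a uniform vector over a finite field. Here the condition is distributivity.

*Case three* concerns arbitrary noisy sources and a binary target. Here one sequence of randomized descriptors is asymptotically optimal for all collections.

Section 2 introduces the definitions. Sections 3 to 5 state the results, which are proved in Appendix A.

### 1.1 Notations and conventions

All random variables are finite and logarithms are natural. We write $X=(X_1,\dots,X_N)$. A *source* is a nonempty set $A\subseteq\{1,\dots,N\}$, identified with $X_A=(X_i)_{i\in A}$. We abbreviate $\{1,3\}$ to $13$. A *collection* $\alpha$ is a nonempty set of sources.

For a distribution $q$ of $X$, the marginal of $X_A$ is $q_A$ and its entropy is $H_A(q)$. Relative entropy is $D(\cdot\|\cdot)$. We put $h_A(x)=-\log q_A(x_A)$ and

$$
\iota_\alpha(x)=\sum_{\emptyset\ne\beta\subseteq\alpha}(-1)^{|\beta|+1}h_{\cup\beta}(x),
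\qquad c_\alpha(q)=\mathbb E_q\,\iota_\alpha .
$$

Thus $c_\alpha$ is the $I$-measure of the intersection of the sources in $\alpha$. For $\alpha=\{1,2,3\}$ it is the co-information.

## 2 Descriptors and randomized descriptors

Read from its coarse end, a descriptor $\mathcal Y$ of $Y$ is a rooted tree whose leaves are the outcomes of $Y$. At an internal node $v$, a feature $U_v$ specifies which child contains $Y$. Put $f_v(A)=I(X_A;U_v\mid v)$. Magri's expansion of mutual information is

$$
\sum_v \Pr(v)\,f_v(A)=I(X_A;Y), \tag{1}
$$

and his two measures of shared information are

$$
I(\alpha;\mathcal Y)=\sum_v\Pr(v)\min_{A\in\alpha}f_v(A),
\qquad
I(\alpha;Y)=\min_{\mathcal Y}I(\alpha;\mathcal Y). \tag{2}
$$

The minimum can decrease when irrelevant noise is appended to the target, because more descriptors become available. To remove this dependence, we call a descriptor of $(Y,Z)$, with $Z$ independent of $X$ given $Y$, a *randomized descriptor* of $Y$. We denote by $\bar I(\alpha;Y)$ the infimum of $I(\alpha;\mathcal Y)$ over randomized descriptors.

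We say that $P(X,Y)$ is *coherent* if there is one sequence of randomized descriptors such that

$$
I(\alpha;\mathcal Y_m)\to\bar I(\alpha;Y)\qquad\text{for every }\alpha .
$$

In that case $\bar I$ induces a non-negative decomposition, because each $\mathcal Y_m$ does [1]. A distribution $p$ of $X$ is called coherent if it is coherent with target $Y=X$.

These notions describe Magri's original measure on targets with many outcomes. We call a target *$\varepsilon$-fine* if it determines $X$ and $p(y\mid x)\le\varepsilon$ for all $x,y$. An example is $Y=(X,Z)$, with $Z$ independent and uniform on at least $1/\varepsilon$ points. Lemma 1 below shows that for such targets $I(\alpha;Y)\to\bar I(\alpha;X)$ as $\varepsilon\to0$.

## 3 Addressing case one

Let $p$ be strictly positive on the product of the alphabets.

We say that $p$ is a **star** if there is an index $c$ such that the variables $X_i$, $i\neq c$, are mutually independent and are also mutually independent given $X_c$. We call $X_c$ the center.

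We say that $p$ is a **triangle** if three of the variables, say $X_1,X_2,X_3$, are pairwise dependent and satisfy

$$
p_{123}=\frac{p_{12}\,p_{13}\,p_{23}}{p_1\,p_2\,p_3}, \tag{3}
$$

and $p=p_{123}\prod_{i>3}p_i$. Equation (3) is Kirkwood's superposition formula [9], which is normally used as an approximation.

**Theorem 1.** *Let $p$ be strictly positive.*

1. *If $p$ is a star, then $p$ is coherent, and every target that determines $X$ has a common descriptor.*
2. *If $p$ is coherent, then $p$ is a star or a triangle.*
3. *If $p$ is not coherent, then there is an $\varepsilon>0$ such that no $\varepsilon$-fine target has a common descriptor.*

Triangles are a real exception, but not all of them are coherent.

**Theorem 2.** *The following hold for strictly positive distributions of three variables.*

1. *A triangle is coherent if $\bar I(\{2,3\};X_1)=0$.*
2. *Some triangles are not coherent.*
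3. *No variable of a triangle is binary.*

Part 1 applies when each two of the three variables hold the two halves of a correlated pair and the three pairs are independent, as in the model of [10]. It suffices to reveal the two components of $X_1$ in turn.

Theorems 1 and 2 give the following characterization.

**Corollary 1.** *Let $p$ be strictly positive. Assume that $N\ge4$ and no variable is independent of the rest, or that all variables are binary. Then the following are equivalent:*

- *$p$ is a star;*
- *$p$ is coherent;*
- *every target that determines $X$ has a common descriptor;*
- *for every $\varepsilon>0$, some $\varepsilon$-fine target has a common descriptor.*

The proof of necessity has three steps. First, a descriptor that is nearly optimal for all pairs of sources reproduces the information diagram outcome by outcome. This identifies the tangent of the shared information at $p$. Second, we follow the posterior distribution along the descriptor, and use the tangent to show that the co-information cannot pass continuously from a positive value to zero. It is zero at the leaves, so it was zero at the root. This gives Equation (3) for every triple. Third, two disjoint dependent pairs allow a cheaper descriptor for a collection of four sources. A graph without two disjoint edges is a star or a triangle, apart from isolated vertices.

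The result also constrains measures other than Magri's. Let $I_\cap(\alpha;Y)$ be any measure defined on finite distributions. We consider two conditions.

- **(N)** It vanishes for a constant target, and is unchanged when independent noise is appended to the target.
- **(C)** For every function $U$ of $Y$ and every $A\in\alpha$,
$$
I_\cap(\alpha;Y)\le I(X_A;U)+\sum_u p(u)\,I_\cap(\alpha;Y\mid u).
$$

Condition (C) follows from one direction of the target chain rule [11] and the bound $I_\cap(\alpha;U)\le I(X_A;U)$. The measure $\bar I$ satisfies both conditions.

**Corollary 2.** *Let $X_1-X_2-X_3$ be a strictly positive Markov chain with $X_1$ and $X_3$ dependent, and let $Y=X$. No measure satisfying (N) and (C) induces a non-negative partial information decomposition of this distribution.*

## 4 Addressing case two

Strict positivity cannot be dropped from Theorem 1. Let each $X_i$ be a linear function of a uniform vector over a finite field, and let $V_i$ be the space of linear forms determined by $X_i$.

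**Theorem 3.** *For such linear sources and any target that determines $X$, the following are equivalent:*

- *the target has a common descriptor;*
- *the distribution of $X$ is coherent;*
- *some basis of $V_1+\dots+V_N$ contains a basis of each $V_i$.*

The last condition says that the $V_i$ generate a distributive lattice. A link between synergy and the failure of distributivity was proposed, in a different framework, in [12].

## 5 Addressing case three

Let $Y$ be binary, with $\Pr(Y=1)=s\in(0,1)$. The sources are now arbitrary. Put

$$
k(s,t)=\min(s,t)-st,\qquad
J_A(t)=\sum_{x_A}\frac{\big(p(x_A\mid1)-p(x_A\mid0)\big)^2}{t\,p(x_A\mid1)+(1-t)\,p(x_A\mid0)},
$$

where the sum runs over outcomes of positive probability.

**Theorem 4.** *Every distribution with a binary target is coherent, and*

$$
\bar I(\alpha;Y)=\int_0^1k(s,t)\,\min_{A\in\alpha}J_A(t)\,dt. \tag{4}
$$

*Some distributions with a ternary target are not coherent.*

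For a binary target, Equation (4) therefore gives a non-negative decomposition for any number of sources, with no search over descriptors.

## 6 Discussion

For strictly positive variables and fine-grained targets that determine them, the separation that Magri drew between decomposing information and measuring shared information is almost always necessary. A non-negative information diagram does not remove it. Neither does a descriptor that is optimal for all pairs of sources, since every Markov chain has one.

Three limits of the results should be noted. Theorem 2 does not decide which triangles are coherent. The necessity part of Theorem 1 needs a fine-grained target, and makes no claim about a coarse one such as $Y=X$ without randomization. Distributions with zeros, and noisy sources, are covered only by Theorems 3 and 4.

Several tools in the proofs are borrowed. Treating a sequence of disclosures as a martingale of posteriors, and its optimal cost through convexity, goes back to Aumann and Hart [13]. The same method is used for interactive communication in [14, 15], and [15] also subdivides signals. The bound on a log-likelihood ratio in Lemma 2 is due to Pinsker [16]. The kernel in Equation (4) is the one-dimensional potential used in martingale embeddings [17].

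## Appendix A. Supporting results and proofs

Unless stated otherwise, the target is $X$. We write $F_\alpha(q)$ for $\bar I(\alpha;X)$ when $X\sim q$.

A randomized descriptor of $X$ is the same as a finite tree of posteriors $q_v$, in which each posterior is the weighted average of its children and the leaves are point masses. Its *regret* is

$$
\rho(q,\mathcal Y)=\sum_\alpha\big(I(\alpha;\mathcal Y)-F_\alpha(q)\big).
$$

Each term of this sum is non-negative. Let $\mathcal G$ be the set of limits of sequences $q_m$ that admit descriptors with $\rho(q_m,\mathcal Y_m)\to0$. This set is closed and contains all coherent distributions.

### A.1 Elementary properties

**Lemma 1.**

1. *For $A\in\alpha$, the function $F_\alpha-H_A$ is convex.*
2. *$F_{\{A,B\}}=I(X_A;X_B)$. Hence $F_\alpha\le I(X_A;X_B)$ whenever $A,B\in\alpha$.*
3. *Marginals of a coherent distribution are coherent.*
4. *For fixed $p$, we have $I(\alpha;Y)\to F_\alpha(p)$ as $\varepsilon\to0$, uniformly over $\varepsilon$-fine targets.*

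*Proof.* For part 1, let $q=\sum_v\Pr(v)q_v$. Reveal the index $V$ of this mixture, then use nearly optimal descriptors for the $q_v$. This gives

$$
F_\alpha(q)\le I(X_A;V)+\sum_v\Pr(v)F_\alpha(q_v), \tag{5}
$$

and $I(X_A;V)=H_A(q)-\sum_v\Pr(v)H_A(q_v)$.

For part 2, Equation (1) gives

$$
I(\{A,B\};\mathcal Y)=I(X_A;X_B)+\sum_v\Pr(v)\Big(f_v(A\cup B)-\max\{f_v(A),f_v(B)\}\Big). \tag{6}
$$

The sum is non-negative, and it vanishes if $X_A$ is revealed first.

For part 3, a randomized descriptor of $X$ is also one of $X_B$. Conversely, one of $X_B$ can be completed by revealing the other variables, at no cost for collections inside $B$. So $F_\alpha$ is the same for $X$ and for $X_B$ on these collections.

For part 4, every descriptor of $Y$ is a randomized descriptor of $X$, so $I(\alpha;Y)\ge F_\alpha(p)$. Fix a nearly optimal randomized descriptor. The outcomes $y$ lying over each $x$ can be distributed among the leaves belonging to $x$ so that each $\Pr(\text{leaf}\mid x)$ changes by at most $\varepsilon$. Revealing the rest of $Y$ then costs nothing. For a fixed tree, $I(\alpha;\mathcal Y)$ is continuous in these probabilities. ∎

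### A.2 Descriptors of small regret

Fix $q$ and a randomized descriptor. Put

$$
w_A=\sum_v\Pr(v)\Big(f_v(A)-\max_{i\in A}f_v(i)\Big),\qquad w=\max_Aw_A .
$$

At each node, rank the variables by decreasing $f_v(i)$, breaking ties by index. Let $t_v(A)$ be the highest-ranked member of $A$. Given $\alpha$, choose $A_v\in\alpha$ so that $t_v(A_v)$ ranks as low as possible. Define the random variables

$$
\lambda_v(A)=\mathbf 1\{v\text{ is visited}\}\,\log\frac{\Pr(U_v\mid X_A,v)}{\Pr(U_v\mid v)},
\qquad
\Lambda_\alpha=\sum_v\lambda_v(A_v).
$$

We set $\lambda_v(\emptyset)=0$ and $f_v(\emptyset)=0$.

**Lemma 2.**

1. *$w\le\rho(q,\mathcal Y)$.*
2. *Let $\mathcal V$ be a set of nodes, and let $B_v\subseteq A$ for $v\in\mathcal V$. Then $L=\sum_{v\in\mathcal V}(\lambda_v(A)-\lambda_v(B_v))$ satisfies $\mathbb E|L|\le d+\sqrt{2d}$, where $d=\sum_{v\in\mathcal V}\Pr(v)(f_v(A)-f_v(B_v))$.*
3. *Both $\mathbb E|\Lambda_\alpha-\iota_\alpha(X)|$ and $|I(\alpha;\mathcal Y)-c_\alpha(q)|$ are at most $C(w+\sqrt w)$, where $C$ depends only on $N$.*

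*Proof.* For part 1, build $A$ one element at a time. Adding $i$ to $B$ increases $f_v(B)-\max_{j\in B}f_v(j)$ by at most $f_v(B\cup i)-\max\{f_v(B),f_v(i)\}$. By Equation (6), the weighted sum of this quantity is the term of the regret belonging to the collection $\{B,i\}$. The collections used are distinct.

For part 2, compare the law of $(X_A,\text{leaf})$ with the law obtained by drawing $U_v$ from $\Pr(U_v\mid X_{B_v},v)$ at the nodes of $\mathcal V$. Undefined conditional probabilities are chosen arbitrarily. Then $L$ is the log-likelihood ratio of the two laws, and $\mathbb EL=d$. Its negative part satisfies $L_-\le(e^{-L}-1)_+$. So $\mathbb EL_-$ is at most the total variation distance, which is at most $\sqrt{d/2}$ by Pinsker's inequality. Finally, $\mathbb E|L|=d+2\mathbb EL_-$.

For part 3, the leaf determines $X$, so Bayes' rule gives $\sum_v\lambda_v(A)=h_A(X)$. By part 2, replacing $\lambda_v(A)$ by $\lambda_v(t_v(A))$ changes this sum by at most $w+\sqrt{2w}$ in $L^1$. At each node,

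$$
\sum_{\emptyset\neq\beta\subseteq\alpha}(-1)^{|\beta|+1}\lambda_v\big(t_v(\cup\beta)\big)=\lambda_v\big(t_v(A_v)\big),
$$

because the terms for $\beta$ and $\beta\cup\{A_v\}$ cancel whenever $\beta$ is nonempty and omits $A_v$. Hence $\iota_\alpha(X)$ is within $O(w+\sqrt w)$ of $\sum_v\lambda_v(t_v(A_v))$ in $L^1$. So is $\Lambda_\alpha$, by part 2 applied to $\mathcal V=\{v:A_v=A\}$ for each $A\in\alpha$. This proves the first bound.

The second bound follows by taking expectations, since $f_v(t_v(A_v))\le\min_{A\in\alpha}f_v(A)\le f_v(A_v)$. ∎

**Lemma 3.** *Let $q\in\mathcal G$, and compute $\iota_\alpha$ under $q$.*

1. *$c_\alpha(q)\ge0$. If $q$ is coherent, then $F_\alpha(q)=c_\alpha(q)$.*
2. *If $c_\alpha(q)=0$, then $\iota_\alpha=0$ on the support of $q$.*
3. *For every $A\in\alpha$ and every distribution $r$ supported within the support of $q$,*
$$
F_\alpha(r)\ge\mathbb E_r\,\iota_\alpha-D(r_A\|q_A). \tag{7}
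$$

*Proof.* Take $q_m\to q$ with descriptors of vanishing regret. By Lemma 2, both $F_\alpha(q_m)$ and $\mathbb E\Lambda_\alpha$ tend to $c_\alpha(q)$. This proves part 1.

For part 2, split $\Lambda_\alpha$ according to the value of $A_v$. Each piece has the form in part 2 of Lemma 2, with $B_v=\emptyset$. The means of the pieces are non-negative and their sum tends to zero. Hence $\mathbb E|\Lambda_\alpha|\to0$, and so $\mathbb E|\iota_\alpha(X)|\to0$ under $q_m$. On the support of $q$, the function $\iota_\alpha$ computed under $q_m$ converges to the one computed under $q$.

For part 3, fix a small $t>0$ and put $q'_m=(1+t)q_m-tr$. For large $m$ this is a distribution. Feed it into the channel from $X$ to the leaves of $\mathcal Y_m$, and mark the resulting probabilities with a prime. The variables $\lambda_v$ keep their unprimed definition. Then

$$
\Pr{}'(v)\,I'(X_B;U_v\mid v)\le \mathbb E'\lambda_v(B)+\mathbb E'\left[\mathbf 1\{v\text{ is visited}\}\log\frac{\Pr'(U_v\mid X_B,v)}{\Pr(U_v\mid X_B,v)}\right],
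$$

since the difference between the two sides is $\Pr'(v)$ times a relative entropy. The last term is non-negative. For fixed $B$, its sum over all nodes is at most $D(q'_m\|q_m)$, by the chain rule and data processing. Taking $B=A_v$ gives

$$
F_\alpha(q'_m)\le\mathbb E'\Lambda_\alpha+|\alpha|\,D(q'_m\|q_m).
$$

Put $q'=(1+t)q-tr$. Since $q'_m\le(1+t)q_m$, Lemma 2 gives $\mathbb E'\Lambda_\alpha\to\mathbb E_{q'}\iota_\alpha$.

Now apply Equation (5) to $q_m=(q'_m+tr)/(1+t)$, multiply by $1+t$, and let $m\to\infty$. We obtain

$$
(1+t)\,\mathbb E_q\iota_\alpha\le(|\alpha|+1)D(q'\|q)+tD(r_A\|q_A)+\mathbb E_{q'}\iota_\alpha+tF_\alpha(r).
$$

Here $\mathbb E_{q'}\iota_\alpha=(1+t)\mathbb E_q\iota_\alpha-t\,\mathbb E_r\iota_\alpha$ and $D(q'\|q)=O(t^2)$. Dividing by $t$ and letting $t\to0$ proves Equation (7). ∎

### A.3 Stopping a descriptor

For strictly positive $p$, let $\mathcal T$ be the compact set of distributions proportional to $p(x)\prod_ig_i(x_i)$, where the $g_i$ are probability vectors.

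**Lemma 4.** *Let $p\in\mathcal G$ be strictly positive. Let $O$ be a relatively open set of distributions that contains $p$ and no point mass. Then $p$ lies in the convex hull of $\mathcal G\cap\mathcal T\cap\partial O$. In particular, this set is nonempty.*

*Proof.* Take $p_m\to p$ in $O$, with descriptors of regret $\rho_m\to0$. Subdividing a step does not increase any $I(\alpha;\mathcal Y)$, because a sum of minima is at most the minimum of the sums [1]. We may therefore assume that all steps are binary.

We subdivide further, starting at the root. Suppose that $q_v\in O$ has distinct children $q^0,q^1$. Let $\hat q^i$ be the first point outside $O$ on the segment from $q_v$ to $q^i$, or $q^i$ itself if there is none. Split $q_v$ into $\hat q^0,\hat q^1$. Split each of these into $q^0,q^1$, and attach copies of the old subtrees. The total weights of $q^0$ and $q^1$ are unchanged. Repeat below every node that has not yet left $O$.

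Every path now meets $\partial O$. Let $V$ be the first node at which it does so, and let $\mathcal Y_V$ be the subtree at $V$. The value $F_\alpha(p_m)$ is at most the cost incurred before $V$ plus $\mathbb EF_\alpha(q_V)$. Therefore

$$
\mathbb E\,\rho(q_V,\mathcal Y_V)\le\rho_m .
$$

Let $Q$ be the law in which $X\sim p$ and each $U_v$ is drawn from $\Pr(U_v\mid X_i,v)$, where $i$ is the highest-ranked variable at $v$. All posteriors of $Q$ belong to $\mathcal T$. By the chain rule and Lemma 2,

$$
\mathbb E\,D(q_V\|Q_{X\mid V})\le D(p_m\|p)+w\le D(p_m\|p)+\rho_m .
$$

So the regret at $V$ and the distance from $q_V$ to $\mathcal T$ both tend to zero in probability. Any weak limit of the laws of $q_V$ is then supported on the compact set $\mathcal G\cap\mathcal T\cap\partial O$, and its mean is $p$. ∎

### A.4 Three variables share no information

**Lemma 5.** *Let $N=3$, and let $p\in\mathcal G$ be strictly positive. Then the co-information of $p$ is zero and Equation (3) holds.*

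*Proof.* Write $\iota$ and $c$ for the collection $\{1,2,3\}$. By part 2 of Lemma 3, it suffices to prove $c(p)=0$.

*Step 1: continuity.* For $q\in\mathcal T$, put

$$
m_B(x_B)=\sum_{x_i,\ i\notin B}p(x)\prod_{i\notin B}g_i(x_i).
$$

These numbers lie between $\min p$ and $\max p$. The support of $q$ is a product set $S=S_1\times S_2\times S_3$. On $S$, for each permutation $(i,j,k)$ of the indices,

$$
e^{\iota}=\frac{m_{12}m_{13}m_{23}m_\emptyset}{m_{123}m_1m_2m_3},\qquad
q(x_i\mid x_j,x_k)=g_i\frac{m_{123}}{m_{jk}},\qquad
q_i=g_i\frac{m_i}{m_\emptyset}.
$$

These formulas extend the three quantities to all $x$, continuously in $(g_1,g_2,g_3)$. They also give a constant $\theta\in(0,1]$, depending only on $p$, such that

$$
q(x_i\mid x_j,x_k)\,e^{\iota(x)}\ge\theta\,q_i(x_i). \tag{8}
$$

*Step 2: two relations.* For $q\in\mathcal G\cap\mathcal T$ and each $x_k\in S_k$,

$$
\sum_{x_j}q_j(x_j)\max_{x_i\in S_i}\iota(x)\le0, \tag{9}
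$$

$$
\sum_{x_i,x_j}q_j(x_j)\,q(x_i\mid x_j,x_k)\,e^{\iota(x)}=1. \tag{10}
$$

For Equation (9), let $r$ be the law in which $X_k=x_k$, $X_j\sim q_j$, and $X_i$ is a maximizer. Its support lies in $S$. Part 2 of Lemma 1 gives $F_{\{1,2,3\}}(r)=0$, and we apply Equation (7) with $A=j$. For Equation (10), the summand equals $q_{ij}q_{ik}/(q_iq_k)$ on $S$.

*Step 3: a limit point.* Suppose that $c(p)>0$. For $0<\gamma<c(p)$, Lemma 4 with $O=\{c>\gamma\}$ gives a point of $\mathcal G\cap\mathcal T$ at which $c=\gamma$. Choose a sequence of such points $q$ with $\gamma\to0$, with the same support $S$, and with convergent $g_i$.

The limit $q^*$ belongs to $\mathcal G\cap\mathcal T$, has support $S^*\subseteq S$, and satisfies $c(q^*)=0$. Call a coordinate $x_i\in S_i$ *surviving* if $x_i\in S_i^*$. By Lemma 3, $\iota^*$ vanishes on $S^*$.

Equations (9) and (10) pass to the limit, still for every $x_k\in S_k$ and with the maximum over $S_i$. Their weights are now positive exactly on surviving coordinates. We draw three conclusions about points of $S$.

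- If $x_k$ survives, each maximum of positive weight in (9) is at least zero, and hence equals zero. So $\iota^*\le0$ at points with two surviving coordinates.
- Equation (10), with the remaining coordinate fixed, then gives $\iota^*=0$ at these points.
- Each maximum of positive weight in (9) is now at least zero for every $x_k\in S_k$. So $\iota^*\le0$ at points with at least one surviving coordinate.

*Step 4: points near the limit.* Return to a point $q$ of the sequence, and fix a surviving $x_3$. On $S_1\times S_2$, put

$$
\psi=\iota(\cdot,\cdot,x_3),\qquad a(x_2)=\max_{x_1}\psi,\qquad b(x_1)=\max_{x_2}\psi .
$$

By Step 3, $\delta=\max(\|a\|_\infty,\|b\|_\infty)$ tends to zero along the sequence. Let $\mathbb E$ denote expectation under $q_1\otimes q_2$.

We have $e^a-e^\psi\ge e^\psi(a-\psi)$, and $e^a\le1+a+\delta|a|$ once $\delta\le1$. Equations (8) and (10) therefore give

$$
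\theta\,\mathbb E(a-\psi)\le\mathbb Ee^a-1\le\mathbb Ea+\delta\,\mathbb E|a|.
$$

Equation (9) says that $\mathbb Ea\le0$. Hence

$$
|\mathbb Ea|+\theta\,\mathbb E(a-\psi)\le\delta\,\mathbb E|a|, \tag{11}
$$

and the same holds for $b$. Since $a$ and $b$ are independent under $q_1\otimes q_2$, Jensen's inequality gives

$$
\mathbb E|a|\le\mathbb E|a-b|+|\mathbb Eb|
\le\mathbb E(a-\psi)+\mathbb E(b-\psi)+|\mathbb Eb|
\le\frac\delta\theta\big(\mathbb E|a|+\mathbb E|b|\big).
$$

The same bound holds for $\mathbb E|b|$. Once $2\delta<\theta$, it follows that $a=b=0$. Equation (11) then gives $\psi=0$ on $S_1\times S_2$.

By symmetry, far enough along the sequence $\iota$ vanishes at every point of $S$ with a surviving coordinate. Every maximum in Equation (9) is then at least zero, so $\iota\le0$ on all of $S$. This contradicts $c(q)=\gamma>0$. ∎

**Lemma 6.** *Let $p$ be strictly positive and coherent, with any number of variables. Put $\kappa_{ij}=p_{ij}/(p_ip_j)$. Then, for every source $B$,*

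$$
p_B=\prod_{i\in B}p_i\prod_{\{i,j\}\subseteq B}\kappa_{ij}. \tag{12}
$$

*Consequently, for distinct $i,j,k$,*

$$
\sum_{x_i}p_i\,\kappa_{ij}\,\kappa_{ik}=1. \tag{13}
$$

*Proof.* Let $\alpha$ consist of three or more single variables, and let $\alpha'$ consist of three of them. Lemmas 1, 3 and 5 give

$$
0\le c_\alpha=F_\alpha\le F_{\alpha'}=c_{\alpha'}=0 .
$$

So $\iota_\alpha=0$ by Lemma 3. Möbius inversion now gives $h_B=\sum_{i\in B}h_i-\sum_{\{i,j\}\subseteq B}\log\kappa_{ij}$, which is Equation (12). Summing it over $x_i$ for $B=\{i,j,k\}$ gives Equation (13). ∎

### A.5 Dependent pairs must overlap

**Lemma 7.** *A strictly positive coherent distribution has no two disjoint pairs of dependent variables.*

*Proof.* Suppose that $(X_1,X_2)$ and $(X_3,X_4)$ are dependent pairs. Pass to the marginal of these four variables, and take

$$
\alpha=\{13,\,14,\,23,\,24\}.
$$

Equation (12) can be written as

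$$
h_B=\sum_{i\in B}\Big(h_i-\sum_{j\ne i}\log\kappa_{ij}\Big)+\sum_{\{i,j\}\cap B\neq\emptyset}\log\kappa_{ij}.
$$

By inclusion–exclusion, $\iota_\alpha$ retains the terms whose index set, $\{i\}$ or $\{i,j\}$, meets every source of $\alpha$. Thus $\iota_\alpha=\log\kappa_{12}+\log\kappa_{34}$.

Put $\pi=p_{12}\otimes p_{34}$ and

$$
G(r)=F_\alpha(r)-\mathbb E_r\iota_\alpha,\qquad D_B(r)=D(r_B\|\pi_B),\qquad D=D_{1234}.
$$

We have $e^{\iota_\alpha}=\pi/(\pi_{13}\pi_{24})=\pi/(\pi_{14}\pi_{23})$. Lemma 1 therefore shows that $G+D_A$ is convex for each $A\in\alpha$, and that

$$
G\le D-D_{13}-D_{24},\qquad G\le D-D_{14}-D_{23}. \tag{14}
$$

*Step 1: $G+D_{24}\ge0$.* Consider the strictly positive distribution $\tilde p=\pi\kappa_{13}$. It has $\tilde p_{13}=p_{13}$, so Equation (7) gives $G(\tilde p)\ge0$.

The convex function $G+D_{24}$ is thus non-negative at $\tilde p$. It is bounded above by $D-D_{13}$, which is non-negative, smooth near $\tilde p$, and zero at $\tilde p$. Given any $r$, write $\tilde p$ as a mixture of $r$ and $\tilde p-t(r-\tilde p)$. Convexity gives

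$$
0\le t\,(G+D_{24})(r)+O(t^2).
$$

Letting $t\to0$ proves the claim.

Together with Equation (14), this shows that the convex function $\Psi=G+D_{13}$ satisfies

$$
D_{13}-D_{24}\le\Psi\le\min\{D-D_{24},\ D-D_{14}-D_{23}+D_{13}\}. \tag{15}
$$

*Step 2: no convex function satisfies Equation (15).* Take maximal correlation functions $u_i=u_i(X_i)$ of the two pairs, with mean zero and variance one. They satisfy

$$
\mathbb E[u_1\mid X_2]=\sigma u_2,\quad \mathbb E[u_2\mid X_1]=\sigma u_1,\quad
\mathbb E[u_3\mid X_4]=\tau u_4,\quad \mathbb E[u_4\mid X_3]=\tau u_3 .
$$

Dependence gives $\sigma,\tau>0$, and strict positivity gives $\sigma,\tau<1$. Define

$$
\xi=\tau u_1u_4+\sigma u_2u_3,\qquad \eta=-\sigma\tau u_2u_4,\qquad\zeta=\xi+\eta .
$$

Fix $s>0$ so small that $r''=\pi(1+s\eta)$ is a distribution. Since $\eta$ depends only on $X_{24}$, Equation (15) gives $\Psi(r'')\le0$. For small $\delta>0$, put $r'=\pi(1+\delta\xi)$ and

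$$
r=(1-\delta/s)\,r'+(\delta/s)\,r''=\pi\big(1+\delta\zeta+O(\delta^2)\big).
$$

Convexity gives $\Psi(r)\le(1-\delta/s)\Psi(r')$.

Let $\Pi_B$ be conditional expectation given $X_B$ in $L^2(\pi)$. For $\phi$ of mean zero,

$$
D_B\big(\pi(1+\delta\phi)\big)=\tfrac12\delta^2\|\Pi_B\phi\|^2+O(\delta^3).
$$

Use the lower bound of Equation (15) at $r$ and its second upper bound at $r'$. Letting $\delta\to0$, we obtain

$$
\|\Pi_{13}\zeta\|^2-\|\Pi_{24}\zeta\|^2\le\|\xi\|^2-\|\Pi_{14}\xi\|^2-\|\Pi_{23}\xi\|^2+\|\Pi_{13}\xi\|^2. \tag{16}
$$

With $a=\sigma^2$ and $b=\tau^2$, we have

$$
\begin{aligned}
\Pi_{13}\zeta&=(a+b-ab)\,u_1u_3, & \Pi_{24}\zeta&=\sigma\tau\,u_2u_4, & \|\xi\|^2&=a+b+2ab,\\
\Pi_{14}\xi&=\tau(1+a)\,u_1u_4, & \Pi_{23}\xi&=\sigma(1+b)\,u_2u_3, & \Pi_{13}\xi&=(a+b)\,u_1u_3 .
\end{aligned}
$$

The left side of Equation (16) is $(a+b-ab)^2-ab$. The right side is $(a+b)^2-2ab-ab(a+b)$. The left side exceeds the right by $ab(1-a)(1-b)>0$, a contradiction. ∎

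### A.6 Proof of Theorem 1

*Part 1.* Reveal the variables other than the center one at a time, then the center, and then the rest of the target.

At a node that reveals $X_i$ with $i\neq c$, the two independence assumptions give

$$
f_v(A)=\begin{cases}H(X_i)&\text{if }i\in A,\\ I(X_i;X_c\mid v)&\text{if }i\notin A,\ c\in A,\\0&\text{otherwise.}\end{cases}
$$

At a node that reveals the center, $f_v(A)$ is $H(X_c\mid v)$ if $c\in A$ and zero otherwise. At later nodes $f_v=0$. In all cases $f_v(A\cup B)=\max\{f_v(A),f_v(B)\}$.

Given $\alpha$, let $B$ be the intersection of its sources that contain $c$, and let $B'$ be the intersection of the others. The set $B'$ may be empty, in which case $X_{B'}$ is constant. If only one kind of source occurs, let both sets be the intersection of all sources.

For our descriptor, $\min_{A\in\alpha}f_v(A)=\min\{f_v(B),f_v(B')\}$ at every node. By Equation (6), its value is $I(X_B;X_{B'})$. Any other descriptor, randomized or not, satisfies

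$$
I(\alpha;\mathcal Y)\ge I(\{B,B'\};\mathcal Y)\ge I(X_B;X_{B'}).
$$

*Part 2.* Join $i$ and $j$ when $X_i$ and $X_j$ are dependent. By Lemma 7, any two edges meet. So either all edges contain one vertex, or the edges form a triangle. Equation (12) makes $p$ a star in the first case and a triangle in the second.

*Part 3.* If $p$ is not coherent, every randomized descriptor has regret at least some $\gamma>0$. By part 4 of Lemma 1, for small $\varepsilon$ every $\varepsilon$-fine target satisfies $\sum_\alpha(I(\alpha;Y)-F_\alpha(p))<\gamma$. A common descriptor of such a target would have regret below $\gamma$. ∎

### A.7 Proof of Theorem 2

*Part 1.* Take a randomized descriptor of $X_1$ whose value for the collection $\{2,3\}$ is $\varepsilon$. Follow it by revealing $X_2$ and then $X_3$. The only non-zero $w_A$ can be

$$
w_{23}=I(X_1;X_{23})-I(X_1;X_2)-I(X_1;X_3)+\varepsilon=\varepsilon,
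$$

where the last equality follows from Equation (3). By Lemma 2, the values of these descriptors tend to $c_\alpha$ as $\varepsilon\to0$.

It remains to show $F_\alpha\ge c_\alpha$, and it suffices to consider collections in which no source contains another. For one or two sources, use Equation (1) and Lemma 1. For $\{1,2,3\}$ we have $c_\alpha=0$. For $\{12,13,23\}$, sum over the nodes the inequality

$$
\min_{A\in\alpha}f_v(A)\ge f_v(12)+f_v(13)+f_v(23)-2f_v(123).
$$

*Part 2.* On the alphabet $\{1,2,3\}$, let $a=(1,2,-3)$ and $b=(5,-4,-1)$. The functions $a$, $b$ and $ab$ have mean zero under the uniform distribution. Hence, with indices modulo 3,

$$
p(x)=\frac1{27}\prod_{i=1}^3\Big(1+\frac{a(x_i)\,b(x_{i+1})}{20}\Big)
$$

is a triangle. Suppose that it is coherent. Apply Lemma 4 to a small ball $O$ around $p$. Then $p$ is a convex combination of strictly positive points $q\in\mathcal G\cap\mathcal T\cap\partial O$. By Lemma 5, each of them satisfies Equation (3).

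For such a $q$, the ratio $q_{23}(x_2,x_3)/q(x_2,x_3\mid x_1)$ is a function of $x_2$ times a function of $x_3$, for fixed $x_1$. It follows that the matrix

$$
\sum_{x_1}g_1(x_1)\Big(1+\frac{a(x_1)b(x_2)}{20}\Big)\Big(1+\frac{a(x_3)b(x_1)}{20}\Big),
$$

indexed by $(x_2,x_3)$, has rank one. This means that $a$ and $b$ are uncorrelated under $g_1$, which is equivalent to

$$
g_1(2)=\frac{8}{5/g_1(1)+3/g_1(3)}.
$$

The right side is a weighted harmonic mean, and is strictly superadditive on non-proportional positive vectors. So a positive combination of solutions is a solution only if they are all proportional.

The uniform vector is a solution. It is also a positive combination of the vectors $g_1$, as we see by dividing the convex combination by $p$ and summing over $x_2,x_3$. Hence every $g_1$ is uniform, and likewise every $g_2$ and $g_3$. Then $q=p$, which contradicts $q\in\partial O$.

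*Part 3.* Equation (3) implies Equation (13). This says that the centered functions $\kappa_{ij}(\cdot,x_j)-1$ and $\kappa_{ik}(\cdot,x_k)-1$ are orthogonal in $L^2(p_i)$. If $X_i$ is binary, the centered functions form a line. Then $\kappa_{ij}\equiv1$ or $\kappa_{ik}\equiv1$. ∎

### A.8 Proof of Corollary 2

Applying (C) along a descriptor gives $I_\cap(\alpha;Y)\le I(\alpha;Y)$ for every target. Condition (N) and part 4 of Lemma 1 then give $I_\cap(\alpha;X)\le F_\alpha(p)$.

Suppose that the decomposition of $p$ is non-negative. Let $\mu$ be the resulting measure on its atoms, and let $E_A$ be the set of atoms that make up $I(X_A;X)=H_A$. Then $I_\cap(\alpha;X)=\mu(\bigcap_{A\in\alpha}E_A)$ and $E_A\cup E_B\subseteq E_{A\cup B}$. By part 2 of Lemma 1,

$$
\mu(E_A\cup E_B)\ge H_A+H_B-I(X_A;X_B)=\mu(E_{A\cup B}).
$$

So the inclusion is an equality up to null atoms. Inclusion–exclusion gives $I_\cap(\alpha;X)=c_\alpha$, and hence $F_\alpha\ge c_\alpha$.

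Revealing $X_1,X_2,X_3$ in this order has $w=0$, by the Markov property. Its value is $c_\alpha$ for every $\alpha$, by Lemma 2. Thus $p$ is coherent. But its co-information is $I(X_1;X_3)>0$, contrary to Lemma 5. ∎

### A.9 Proof of Theorem 3

Measure information in units of the logarithm of the field size, and put $V_A=\sum_{i\in A}V_i$. We first show that

$$
I(\alpha;Y)=F_\alpha=\dim\bigcap_{A\in\alpha}V_A. \tag{17}
$$

The forms in the intersection are functions of every source, which gives the lower bound. For the upper bound, let $\alpha=\{A_1,\dots,A_K\}$ and $W_k=V_{A_1}\cap\dots\cap V_{A_k}$. Reveal $W_K,W_{K-1},\dots,W_1$, and then the rest of the target. The first step costs $\dim W_K$. Given $W_{k+1}$, the forms in $W_k$ are independent of $X_{A_{k+1}}$, so the following steps cost nothing. After $W_1$ is revealed, $X_{A_1}$ is constant.

By Equation (17), a common descriptor implies coherence. If a basis as in the theorem exists, revealing its forms one at a time attains Equation (17) for every $\alpha$.

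Finally, assume coherence. For nonempty $T\subseteq\{1,\dots,N\}$, put $W_T=\bigcap_{i\in T}V_i$. Let $C_T$ be a complement of $W_T\cap V_{T^c}$ in $W_T$, where $V_\emptyset=0$. By Equation (17) and Lemma 3, $\dim C_T$ is the $I$-measure of the atom that lies in exactly the variables of $T$. Hence

$$
\sum_{T\ni i}\dim C_T=\dim V_i .
$$

The spaces $C_T$ are independent. Indeed, suppose that $\sum_Tz_T=0$ with $z_T\in C_T$, and take $T$ minimal under inclusion with $z_T\ne0$. All other terms lie in $V_{T^c}$, so $z_T\in C_T\cap V_{T^c}=0$, a contradiction.

Therefore $V_i=\bigoplus_{T\ni i}C_T$. The union of bases of the $C_T$ is the required basis. ∎

### A.10 Proof of Theorem 4

As a function of the prior $s$, the information $I(X_A;Y)$ vanishes at $0$ and $1$ and has second derivative $-J_A$. It therefore equals $\int_0^1k(s,t)J_A(t)\,dt$. Each function $t(1-t)J_A(t)$ extends continuously to $[0,1]$.

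In a randomized descriptor, let $s_v=\Pr(Y=1\mid v)$, and let $s'$ be the posterior at the random child of $v$. Put $k_v(t)=k(s_v,t)-\mathbb Ek(s',t)$. This is non-negative, because $k$ is concave in its first argument. Moreover,

$$
f_v(A)=\int_0^1k_v(t)J_A(t)\,dt,\qquad\sum_v\Pr(v)\,k_v(t)=k(s,t).
$$

So the value of every randomized descriptor is at least the right side of Equation (4).

For the reverse inequality, take a fine grid containing $0$, $s$ and $1$. Let the posterior move as a martingale from each interior grid point to its two neighbors. After a large number of steps, reveal $Y$. The cost of this last step tends to zero with the number of steps, because the walk is absorbed at $0$ or $1$ almost surely.

At a step of the walk, $k_v$ is supported between the two neighbors. Choose $A\in\alpha$ minimizing $J_A(s_v)$. By uniform continuity, on this support

$$
J_A(t)\le\min_{B\in\alpha}J_B(t)+\frac{\omega}{t(1-t)},
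$$

where $\omega\to0$ with the mesh. The total excess over Equation (4) from these steps is at most

$$
\omega\int_0^1\frac{k(s,t)}{t(1-t)}\,dt=\omega\,H(Y).
$$

The descriptor does not depend on $\alpha$. This proves both Equation (4) and coherence.

For the last claim, let $Y$ be uniform on $\{1,2,3\}$ and let $X_i=\mathbf 1\{Y=i\}$. Then $X$ and $Y$ determine each other, and the co-information is $\log(3/4)<0$. By part 1 of Lemma 3, the distribution is not coherent. ∎
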